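# Forward Samples Simulate Smoothed, Noisy Guidance at a Dimension-Free Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided diffusion can steer the input of a frozen conditional sampler toward a target output distribution. The guidance gradient is usually obtained by backpropagation, or by finite differences at a cost proportional to the input dimension $p$. We prove that neither is needed when the loss is bounded and Gaussian-smoothed and each guided step adds Gaussian noise.

For every measurable $f:\mathbb R^p\to[-1,1]$, an expected $(1+\varepsilon)\gamma^2+O_\varepsilon(\gamma\log(2/\delta))$ unbiased one-bit evaluations produce a vector within total variation $\delta$ of $\mathcal N(\gamma\,\mathbb E[f(Z)Z],I)$, where $Z$ is standard Gaussian. The count does not involve $p$. For $\gamma\ge1$, small $\delta$ and large $p$, both terms are necessary and the leading constant is sharp.

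We draw two consequences for conditional distribution matching. First, stochastic guidance with the exact gradient of the smoothed matching loss can be reproduced from forward samples alone. The number of samples depends on the guidance strength and the denoiser's Lipschitz constant, and not otherwise on $p$. Second, under a log-Sobolev inequality, the Gibbs law on Gaussian seeds for the smoothed loss at inverse temperature $\beta$ can be sampled with $\widetilde O(\beta^2)$ calls. This exponent is optimal.

## 1 Introduction

A conditional generative model turns a design $x$, such as a sketch or a protein sequence, into a random outcome $Y\sim P_x$. Meidler, Tolkowsky and Zuk (2026) asked for designs whose whole outcome distribution is close to a target $\mathcal G$. They called this *conditional distribution matching* (CDM), and approached it by guiding a diffusion prior with the gradient of a matching loss.

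That gradient is the expensive part. Backpropagation needs a differentiable sampler and memory that grows with its depth. They also observe that it estimates changes in mode weights poorly. Their finite-difference alternative takes $2p+1$ loss evaluations per step, and their largest design has $p=16{,}384$. They leave open both this cost and the case of discrete designs.

The dependence on $p$ looks unavoidable, since a forward evaluation returns one number and a gradient has $p$ entries. However, a stochastic sampler only needs a draw of *gradient plus Gaussian noise*. A random-direction gradient estimate has a large error. If that error has the same law as the noise the sampler was going to add, the estimate can replace both terms.

We show that this can be arranged to any accuracy in total variation, with no regularity of the loss and with a number of evaluations that does not depend on $p$ (Theorem 1). We determine the optimal number in high dimension (Theorem 2). To leading order, $M$ one-bit evaluations are worth one observation of the entire smoothed gradient with independent $\mathcal N(0,1/M)$ noise in each coordinate.

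Theorem 3 applies this to CDM. The simulated step uses the population gradient of the smoothed loss, including its mode-weight contribution, although the conditional sampler is never differentiated. Since guidance only approximates the tilted prior, Theorem 4 gives a second algorithm that samples a smoothed tilt itself, under a log-Sobolev inequality.

### 1.1 Related work

**Loss-guided sampling.** We use the guidance rules of Chung et al. (2023) and Song et al. (2023), the second of which smooths the loss with Gaussian perturbations. Derivative-free methods select among candidate noises (Huang et al., 2024; Li et al., 2024). The closest algorithmic idea is that of Yeh, Lee and Chen (2025), who build the step noise as a reward-weighted sum of Gaussian candidates. We know of no earlier dimension-free bound in total variation between such a step and a gradient step.

**Zeroth-order methods.** Random-direction estimates of smoothed gradients are classical (Flaxman et al., 2005; Nesterov and Spokoiny, 2017), and their cost in optimization grows with the dimension (Duchi et al., 2015). Malladi et al. (2023) remove this dependence under an effective-rank condition on the Hessian. Ahn et al. (2012) and Das et al. (2023) count stochastic-gradient noise as part of the Langevin noise. Our results do not contradict the optimization lower bounds, because we never estimate the gradient accurately.

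**Sampling from estimated losses.** Gopi, Lee and Liu (2022) obtain dimension-free sampling from value queries when the potential is a regularized average of convex Lipschitz functions. Like them we use the proximal sampler (Lee et al., 2021; Chen et al., 2022), but our evaluations may be independent coin flips. Dimension-free exact tilting of Gaussians is studied in arXiv:2612.35381. Frazier et al. (2024) sample Gibbs measures with simulated losses by piecewise deterministic processes.

**Techniques.** Cancelling bias with several step sizes is Richardson extrapolation, used in stochastic approximation by Fabian (1967). Approximating the linear part of a function by a signed mixture of noise operators goes back to Pisier (1980), with a matching obstruction due to Bourgain (1984). Our interpolation is of Lindeberg type. The sine kernel in our lower bound borrows from Krivine (1977).

## 2 Loss-Guided Diffusion from Forward Samples

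### 2.1 Problem formulation

A *call* at $x\in\mathbb R^p$ returns an independent $Y\sim P_x$. We assume only that $P_x$ is measurable in $x$, so discrete designs are included by rounding $x$ before the call. The target $\mathcal G$ can be sampled freely.

Fix a positive-definite kernel $k$ with values in $[0,1]$, and let $\mathcal L(x)=\mathrm{MMD}^2(P_x,\mathcal G)\in[0,2]$ be the squared maximum mean discrepancy. Two calls $Y,Y'$ and two target draws $\tilde Y,\tilde Y'$ give
$$H(x)=k(Y,Y')-k(Y,\tilde Y)-k(Y',\tilde Y')+k(\tilde Y,\tilde Y')\in[-2,2],\qquad \mathbb EH(x)=\mathcal L(x).\tag{1}$$
Throughout, $Z,Z'$ are independent standard Gaussian vectors, and $c,C>0$ are absolute constants that may change between lines.

For measurable $f:\mathbb R^p\to[-1,1]$, put $g_f=\mathbb E[f(Z)Z]$. A *query* at $z$ returns a fresh sign $S\in\{\pm1\}$ with mean $f(z)$. Any unbiased estimate in $[-1,1]$ can be randomly rounded to such a sign. For $f(z)=\mathcal L(x+rz)/2$, a query costs two calls, and
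$$\nabla_x\,\mathbb E\,\mathcal L(x+rZ)=2g_f/r.\tag{2}$$

**Problem 1 (Noisy gradient simulation).** Given $\gamma>0$ and queries to an unknown $f$, output $W$ whose law is within total variation $\delta$ of $\mathcal N(\gamma g_f,I)$.

A possibly adaptive algorithm that does this for every $f$ is a *$(\gamma,\delta)$-simulator*. Its *cost* is the supremum over $f$ of its expected number of queries.

For the second problem, write the prior as the law of $\Phi(Z)$ for a measurable generator $\Phi$. Let $\ell=\mathcal L\circ\Phi$, and for $r\in(0,1)$ let $\ell_r(z)=\mathbb E\,\ell(\sqrt{1-r^2}\,z+rZ)$.

**Problem 2 (Smoothed CDM sampling).** Sample a seed from $\pi(z)\propto\exp(-|z|^2/2-\beta\ell_r(z))$.

As $r\to0$, $\ell_r\to\ell$ in Gaussian $L^1$. Hence the image of $\pi$ under $\Phi$ converges in total variation to the tilted prior of Meidler et al. We claim no rate for this limit.

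### 2.2 Preliminaries: signed directions and noise operators

Write $f=\sum_jf_j$ for the orthogonal decomposition into Hermite degrees. Then $f_1(z)=\langle g_f,z\rangle$, so $|g_f|\le\|f\|_2\le1$. The noise operator is
$$\mathsf T_af(z)=\mathbb Ef\big(az+\sqrt{1-a^2}\,Z\big)=\sum_ja^jf_j(z).$$
Let $f_o(z)=(f(z)-f(-z))/2$, and let $\varphi_\tau$ be the density of $\mathcal N(0,\tau^2I)$.

A *signed direction* is $V=SZ$, where $S$ answers a query at $Z$. Its density is $(1+f_o)\varphi_1$. By Gaussian conditioning, for $|a|<\tau$ the vector $aV+\sqrt{\tau^2-a^2}\,Z'$ has density
$$\varphi_\tau(y)\big(1+\mathsf T_{a/\tau}f_o(y/\tau)\big).\tag{3}$$

### 2.3 Outer loop: guided reverse diffusion

Let $m_t$ be the prior's reverse mean, $\hat x_0$ its denoiser at step $t$, and $J_t$ the Jacobian of that denoiser. The process to be reproduced is
$$x_{t-1}=m_t(x_t)-\zeta_tJ_t^\top\nabla U_t(\hat x_0(x_t))+\sigma_tZ_t,\qquad t=T,\dots,1.\tag{4}$$
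The potential is one of
$$U_t(x)=\mathbb E\,\mathcal L(x+r_tZ)\quad\text{(mean)},\qquad U_t(x)=-\log\mathbb E\,e^{-\mathcal L(x+r_tZ)}\quad\text{(soft minimum)}.$$
The second is the infinite-sample form of the aggregation used by Meidler et al. We assume $\|J_t\|_{\rm op}\le\kappa_t$, and $\sigma_t,r_t>0$ whenever $\zeta_t>0$.

Suppose that at the current state $\nabla U_t=b\,g_f$, for a known $b>0$ and an $f$ that we can query. Run a simulator with $\gamma=\zeta_t\kappa_tb/\sigma_t$, put $A=J_t^\top/\kappa_t$, and set
$$x_{t-1}=m_t(x_t)+\sigma_t\big(-AW+(I-AA^\top)^{1/2}Z'\big).\tag{5}$$
If $W\sim\mathcal N(\gamma g_f,I)$, this is exactly the transition (4). Only the prior is differentiated.

### 2.4 Inner simulator

> **Algorithm 1.**
> **Input:** finitely many nonzero steps $a_u\in\mathbb R$ and rates $\lambda_u>0$.
>
> 1. Draw independent $N_u\sim\mathrm{Poisson}(\lambda_u)$ and put $v=\sum_uN_ua_u^2$.
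> 2. If $v>1$, return $0$.
> 3. Draw independent signed directions $V_{u,l}$ for $1\le l\le N_u$.
> 4. Return $W=\sum_{u,l}a_uV_{u,l}+\sqrt{1-v}\,Z$.

We choose $\sum_u\lambda_ua_u=\gamma$ and make the next odd moments $\sum_u\lambda_ua_u^j$ vanish. The random counts matter. With fixed counts, $W$ would have covariance $I-v\,g_fg_f^\top$, an error that does not disappear as $\gamma$ grows.

### 2.5 Theoretical analysis

All proofs are in Appendix A.

**Theorem 1 (Dimension-free simulation).** For every $\varepsilon\in(0,1]$ there is $C_\varepsilon$ with the following property. For all $p\ge1$, $\gamma>0$ and $\delta\in(0,1)$, Algorithm 1 with the parameters of Appendix A.2 is a $(\gamma,\delta)$-simulator of cost at most
$$(1+\varepsilon)\gamma^2+C_\varepsilon\,\gamma\log(2/\delta).$$

**Theorem 2 (Lower bounds).** Let $\gamma\ge1$, and let $M$ be the cost of a $(\gamma,\delta)$-simulator in dimension $p$.

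(a) For every $\varepsilon>0$ there are $\delta_0>0$ and $p_0$ such that $M\ge(1-\varepsilon)\gamma^2$ whenever $\delta\le\delta_0$ and $p\ge p_0$.

(b) If $s=\min\{\log(1/\delta),\sqrt p\}$ exceeds an absolute constant, then $M\ge c\gamma s$.

(c) If $\delta\le1/10$, then $10M+1\ge\min\{\gamma^2,p\}/800$, even when queries return $f(z)$ exactly.

Thus, for $\gamma\ge1$, small $\delta$ and $p\ge\log^2(1/\delta)$, the optimal cost is
$$\Theta\big(\gamma^2+\gamma\log(1/\delta)\big).$$
Both the tolerance and the noise are needed for a dimension-free bound. By (b), exact simulation costs $\Omega(\gamma\sqrt p)$. By (c) with $\gamma\to\infty$, computing a noiseless step costs $\Omega(p)$.

**Theorem 3 (Guidance from forward samples).** In the setting of Section 2.3, let $\delta\in(0,1)$ and $\Gamma_t=\zeta_t\kappa_t/(\sigma_tr_t)$. Sums below run over the guided steps.

(a) For either potential, the whole trajectory of (4) can be sampled within total variation $\delta$ using an expected number of calls at most
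$$C\sum_t\big(\Gamma_t^2+\Gamma_t\log(2T/\delta)\big).$$

(b) Suppose the sampler can be rerun with the same seeds, and $H(x)$ is $K$-Lipschitz in $x$ for all fixed seeds and target draws. Put $\Gamma_t'=\zeta_t\kappa_tK/\sigma_t$ and $D_t=\log(2(2+\Gamma'_t)T/\delta)$. For the mean potential, $C\sum_t(\Gamma_t'^2D_t+\Gamma_t'D_t^{3/2})$ expected calls suffice, however small the radii $r_t>0$ are.

(c) In the model of (a), with the mean potential, $\Gamma_t\ge1$ and $\delta\le c$, one step from a given state requires $c\,\Gamma_t^2$ expected calls in the worst case.

**Theorem 4 (Sampling the smoothed tilt).** Let $\beta\ge1$ and $r,\delta\in(0,1)$. Suppose that $\pi$ satisfies the log-Sobolev inequality
$$\mathrm{KL}(\nu\|\pi)\le\frac1{2\alpha}\,\mathbb E_\nu\Big|\nabla\log\frac{d\nu}{d\pi}\Big|^2$$
with a known $\alpha\in(0,1]$. Then Problem 2 can be solved within total variation $\delta$ using an expected number of calls at most
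$$C\,\frac{\beta^2}{\alpha r^2}\log^3\frac{2\beta}{\alpha r\delta}.$$
For $r\le1/2$, $\alpha=1/e$ and $\delta\le c$, at least $c\beta^2$ expected calls are necessary in the worst case.

For an example, take $\ell(z)=1+m^{-1}\sum_{i\le m}\operatorname{sign}z_i$ with $m=\lceil\beta\rceil$. Then $\pi$ is a product of bounded perturbations of Gaussians, so $\alpha\ge e^{-2}$. Theorem 4 gives a polynomial cost, whereas accepting a prior draw with probability $e^{-\beta\ell_r}$ succeeds with probability $e^{-\Omega(\beta)}$.

## 3 Conclusion

For bounded, Gaussian-smoothed losses, the noise of a stochastic guided step can absorb the entire error of a forward-only gradient estimate. The price is the squared guidance-to-noise ratio plus a logarithmic accuracy term, and the dimension does not enter. In CDM this removes the need to differentiate the conditional sampler.

**Limitations and future work.** We count calls to the conditional sampler. Arithmetic and operations on the prior still scale with $p$, and $\kappa_t$ or a useful guidance strength may grow with $p$ for particular models. The deterministic and normalized updates in the optimization experiments of Meidler et al. are not covered. Theorem 3 reproduces guidance together with its bias, and Theorem 4 rests on a landscape assumption that we have not checked for trained models. The constants are not optimized, and we report no experiments. Whether the factor $1/(\alpha r^2)$ is necessary remains open.

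## Appendix A. Analysis of the Forward-Only Algorithms

### A.1 Error of the inner simulator

**Proposition 1.** Let $\eta\in(0,1)$, $d\ge1$ and $M=\sum_u\lambda_u$. Suppose that $|a_u|\le\sqrt\eta/2$ for all $u$, that $\sum_u\lambda_ua_u=\gamma$, and that $\sum_u\lambda_ua_u^j=0$ for odd $j$ with $3\le j\le2d+3$. Then the output of Algorithm 1 satisfies
$$\mathrm{TV}\big(W,\mathcal N(\gamma g_f,I)\big)\le M4^{-d}+\mathbb P(v>1-\eta).$$

*Proof.* Write $g=g_f$. For a count vector $n$, let $v(n)=\sum_un_ua_u^2$. When $v(n)<1$, let $\nu_n$ be the density of $W$ given $N=n$. The set $\mathcal A=\{n:v(n)\le1-\eta\}$ is finite and closed under decreasing coordinates. If $n\in\mathcal A$, then $v(n+e_u)<1$ for every $u$.

*Step 1: one more query acts as a translation.* For $n\in\mathcal A$, define
$$E_n=\sum_u\lambda_u(\nu_{n+e_u}-\nu_n)+\gamma\langle g,\nabla\nu_n\rangle,$$
and let $\tau^2=1-v(n)\ge\eta$. By (3), $E_n$ is the convolution of the law of $\sum_{u}\sum_{l\le n_u}a_uV_{u,l}$ with
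$$\varphi_\tau(y)\Big(\sum_u\lambda_u\mathsf T_{a_u/\tau}f_o(y/\tau)-\frac{\gamma\langle g,y\rangle}{\tau^2}\Big).$$
The bracket has no even Hermite components. Its linear component cancels, and its components of degrees $3,\dots,2d+3$ vanish by assumption. In each remaining degree $j$, the coefficient of $f_j(y/\tau)$ has absolute value at most $M2^{-j}$. Orthogonality and Cauchy–Schwarz give $\|E_n\|_{L^1}\le M4^{-d}$. Also $\int E_n=0$.

*Step 2: interpolation.* For $t\in[0,1]$, let $q_t$ be the product of the laws $\mathrm{Poisson}(t\lambda_u)$, and put
$$\mu_t(y)=\sum_{n\in\mathcal A}q_t(n)\,\nu_n\big(y-(1-t)\gamma g\big).$$
Then $\mu_0$ is the density of $\mathcal N(\gamma g,I)$. Since $\partial_tq_t(n)=\sum_u\lambda_u(q_t(n-e_u)-q_t(n))$, reindexing gives
$$\partial_t\mu_t(y)=\sum_{n\in\mathcal A}q_t(n)\Big[E_n-\sum_{u:\,n+e_u\notin\mathcal A}\lambda_u\nu_{n+e_u}\Big]\big(y-(1-t)\gamma g\big).$$
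The subtracted term is nonnegative. Because $\int E_n=0$, its integral over $y$ and $t$ equals the lost mass $1-\int\mu_1=\mathbb P(N\notin\mathcal A)$. Hence
$$\|\mu_1-\mu_0\|_{L^1}\le M4^{-d}+\mathbb P(N\notin\mathcal A).$$
The law of $W$ is $\mu_1$ plus a nonnegative measure of mass $\mathbb P(N\notin\mathcal A)$. Total variation is half the $L^1$ distance, so the claim follows. ∎

### A.2 Choice of steps and proof of Theorem 1

Put $\eta=\varepsilon/8$ and $\Lambda=10/\eta$. For an integer $d\ge1$ chosen below, use the $d+2$ nodes
$$u\in\{1,\ \Lambda/2,\ \Lambda,\ 2\Lambda,\ \dots,\ d\Lambda\},$$
and define
$$c_u=\prod_{u'\ne u}\frac{u'^2}{u'^2-u^2},\qquad a=\min\Big\{\frac{1-3\eta}\gamma,\frac{\sqrt\eta}{2\Lambda d}\Big\},\qquad a_u=\operatorname{sign}(c_u)\,au,\qquad\lambda_u=\frac{\gamma|c_u|}{au}.$$

*Step 1: moments.* The $c_u$ are the Lagrange weights for evaluating a polynomial at $0$ from its values at the points $u^2$. So for $0\le j\le d+1$,
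$$\sum_u\lambda_ua_u^{2j+1}=\gamma a^{2j}\sum_uc_uu^{2j}=\gamma\,\mathbf 1\{j=0\}.$$
Also $|a_u|\le a\Lambda d\le\sqrt\eta/2$. Proposition 1 therefore applies.

*Step 2: size of the weights.* The inequality $\prod(1-y_i)\ge1-\sum y_i$ and Wallis's product give
$$|c_1|\le\frac1{1-6/\Lambda^2}\le1+\frac{12}{\Lambda^2},\qquad|c_{\Lambda/2}|\le\frac{\pi/2}{\Lambda^2/4-1}\le\frac9{\Lambda^2}.$$
For $1\le i\le d$,
$$|c_{i\Lambda}|=\frac2{(\Lambda^2i^2-1)(4i^2-1)}\cdot\frac{(d!)^2}{(d-i)!\,(d+i)!}\le\frac{e^{-i^2/(2d)}}{\Lambda^2i^4},$$
because the factorial ratio equals $\prod_{l\le i}\big(1-\frac{2l-1}{d+l}\big)$. Consequently
$$R:=\sum_u|c_u|\,u\,e^{u^2/(2d\Lambda^2)}\le1+\frac{13}{\Lambda^2}+\frac{9e^{1/8}}{2\Lambda}+\frac1\Lambda\sum_{i\ge1}i^{-3}\le1+\frac{10}\Lambda=1+\eta.$$

*Step 3: the variance budget.* Let $\theta=1/(2d\Lambda^2a^2)$, so that $\theta\ge2d/\eta$. Using $e^y-1\le ye^y$,
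$$\log\mathbb Ee^{\theta v}=\sum_u\lambda_u(e^{\theta a_u^2}-1)\le\theta\gamma aR\le\theta(1-2\eta).$$
Markov's inequality gives $\mathbb P(v>1-\eta)\le e^{-\theta\eta}\le e^{-2d}$. The total error is thus at most $(M+1)4^{-d}$.

*Step 4: cost.* The cost is at most $M$, and
$$M\le\frac{\gamma R}a\le\max\big\{(1+\varepsilon)\gamma^2,\ 40\eta^{-3/2}\gamma d\big\}.$$
In particular $M+1\le B_\varepsilon(1+\gamma)^22^d$ for a constant $B_\varepsilon\ge2$. The choice $d=\lceil\log_2(B_\varepsilon(1+\gamma)^2/\delta)\rceil$ makes the error at most $\delta$. Since $\log(1+\gamma)=o(\gamma)$ as $\gamma\to\infty$, we have $40\eta^{-3/2}d\le\gamma+C_\varepsilon\log(2/\delta)$. This gives the stated cost. ∎

### A.3 Proof of Theorem 2

Write $z_1,\dots,z_N$ for the queries and $S_1,\dots,S_N$ for the answers. Let $\mathrm{clip}_K$ denote truncation to $[-K,K]$.

**Part (a).** Fix a small $\eta>0$. Choose $K$ and $p_0$ so that, for $p\ge p_0$,
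$$m:=\mathbb E\big[Z_1\,\mathrm{clip}_K(Z_1);\ |Z|^2\le(1+\eta)p\big]\in[1-\eta,1].$$
Let $b=\eta/K$, draw $w$ uniformly from the unit sphere, and set
$$f_w(z)=\frac b\gamma\,\mathrm{clip}_K(\langle w,z\rangle)\,\mathbf 1\{|z|^2\le(1+\eta)p\}.$$
Then $|f_w|\le\eta$ and $\gamma g_{f_w}=bmw$.

Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of $w$ and the run, under the oracles $0$ and $f_w$ respectively. Under $\mathbb P_0$ the run is independent of $w$, and $\mathbb E_w\langle w,z\rangle^2=|z|^2/p$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\mathbb E_0\sum_{i\le N}-\tfrac12\log\big(1-f_w(z_i)^2\big)\le\frac{b^2(1+\eta)M}{2\gamma^2(1-\eta^2)}.$$
The statistic $\langle w,W\rangle$ is within $\delta$ of $\mathcal N(0,1)$ under $\mathbb P_0$, and within $\delta$ of $\mathcal N(bm,1)$ under $\mathbb P_1$. Relative entropy is jointly lower semicontinuous, and $m$ ranges over a compact interval. So by data processing, the left side is at least $(1-\eta)b^2m^2/2$ once $\delta\le\delta_0(\eta)$. Therefore $M\ge(1-\eta)^4\gamma^2$.

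**Part (b).** Increasing $\delta$ if necessary, assume $\delta=e^{-s}$.

*Step 1: first-order response.* Let $|f|,|\psi|\le1$, and put $t=\sqrt\delta/\gamma\le1/2$ and $\Sigma=\sum_{i\le N}S_if(z_i)$. Subscripts on $\mathbb E$ name the oracle. We claim that
$$\big|\mathbb E_{tf}\psi(W)-\mathbb E_0\psi(W)-t\,\mathbb E_0[\psi(W)\Sigma]\big|\le Ct^2M.\tag{6}$$
Consider the event $\mathcal E=\{t^2N\le1,\ t|\Sigma|\le2\}$. Under either oracle, $\Sigma$ is a stopped martingale with second moment at most $M$, plus a drift of size at most $tN$. So $\mathcal E^c$ has probability at most $2t^2M$ under both. Cauchy–Schwarz then gives $\mathbb E_0[t|\Sigma|;\mathcal E^c]\le2t^2M$.

The likelihood ratio of the run is $\prod_i(1+tS_if(z_i))=e^{t\Sigma-Q}$, with $0\le Q\le t^2N$. On $\mathcal E$ it differs from $1+t\Sigma$ by at most $Ct^2(\Sigma^2+N)$. Taking expectations proves (6).

For $|h|\le1$, expanding the Gaussian likelihood ratio gives
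$$\big|\mathbb E\psi(Z+h)-\mathbb E\psi(Z)-\mathbb E[\psi(Z)\langle h,Z\rangle]\big|\le|h|^2.$$
Take $h=t\gamma g_f$, apply the simulator's guarantee for both oracles, and divide by $t$:
$$\Big|\mathbb E_0\sum_{i\le N}S_i\psi(W)f(z_i)-\gamma\,\mathbb E\big[\langle Z,Z'\rangle\psi(Z)f(Z')\big]\Big|\le C\sqrt\delta\,(\gamma+M).\tag{7}$$

*Step 2: an oscillating test.* For independent uniform unit vectors $w_l$, take $\psi=f=\prod_{l\le j}\operatorname{sign}\langle w_l,\cdot\rangle$. The average of $\psi(y)f(z)$ over the $w_l$ is $\tau(y,z)^j$, where
$$\tau(y,z)=\frac2\pi\arcsin\frac{\langle y,z\rangle}{|y||z|},$$
with $\tau=0$ if either vector is zero. So (7) holds with $\tau^j$ in place of the product $\psi f$.

Put $D=s/4$ and sum these inequalities with the Taylor coefficients of $\sin(D\tau)$, whose absolute sum is at most $e^D$. Since $|\sin|\le1$, the first expectation becomes at most $M$ in absolute value. Thus
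$$M\ge\gamma\,\mathbb E\big[\langle Z,Z'\rangle\sin(D\tau(Z,Z'))\big]-Ce^{-s/4}(\gamma+M).\tag{8}$$

*Step 3: evaluation.* The cosine $\rho$ of the angle between $Z$ and $Z'$ is independent of their norms. It satisfies $\mathbb E\rho^2=1/p$ and $\mathbb E\rho^4\le3/p^2$. Also $(\mathbb E|Z|)^2\ge p/2$ and
$$\rho\sin(D\tau)\ge\tfrac2\pi D\rho^2-\tfrac16D^3\rho^4.$$
As $D^2\le p/16$, the expectation in (8) is at least $0.3D$. For large $s$, (8) gives $M\ge c\gamma s$.

**Part (c).** The claim is trivial for $\gamma<5$. Otherwise let $f=\operatorname{sign}\langle w,\cdot\rangle$ with $w$ a uniform unit vector, so that $g_f=\sqrt{2/\pi}\,w$. Reveal the full inner product $\langle w,z_i\rangle$ at each query.

Let $n=\lfloor10M\rfloor$. Let $\Pi$ project onto the span of the queries among the first $n$, together with $W$ if the run has ended by then. By rotation invariance, the coordinates of $w$ along adaptively chosen orthonormal directions have the same law as its first coordinates. Hence $\mathbb E|\Pi w|^2\le(n+1)/p$.

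Each of the events $N\le n$ and $|\Pi w|^2\le10(n+1)/p$ fails with probability at most $1/10$. Under the target law, the same holds for $\langle w,W\rangle\ge\gamma/2$ and for $|W|^2\le10(p+\gamma^2)$. Since $\delta\le1/10$, all four occur together with positive probability. On that event,
$$\gamma^2/4\le\langle\Pi w,W\rangle^2\le100(p+\gamma^2)(n+1)/p.$$
Hence $n+1\ge\min\{\gamma^2,p\}/800$. ∎

### A.4 Proof of Theorem 3(a) and (b)

Errors in the transitions add in total variation, so it suffices to simulate each step (5) within $\delta/T$. Write $x=\hat x_0(x_t)$ and $r=r_t$.

*Mean potential.* Take $f(z)=\mathcal L(x+rz)/2$. By (2), $b=2/r$ and $\gamma=2\Gamma_t$. Each query costs two calls, and Theorem 1 gives the bound.

*Soft minimum.* By (1), two calls give a coin with success probability $(\mathcal L+2)/4$. Toss a $\mathrm{Poisson}(4)$ number of these coins. They all fail with probability $q=e^{-2-\mathcal L}$, which gives a $q$-coin at any design. Tossing it at a fresh point $x+rZ$ gives a coin with probability $m=\mathbb Eq(x+rZ)\in[e^{-4},e^{-2}]$.

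Nacu and Peres (2005) prove the following. If $F$ is real analytic on a closed subinterval of $(0,1)$ and takes values in $(0,1)$, then an $F(m)$-coin can be simulated from $m$-coins, with exponential tails on the number of tosses, uniformly over that interval. Apply this with $F(m)=e^{-5}/m$.

Multiplying two independent coins and changing sign gives a query to $f(z)=-e^{-5}q(x+rz)/m$, using $O(1)$ expected calls. Since $\nabla U_t=e^5g_f/r$, Theorem 1 applies with $\gamma=e^5\Gamma_t$. This proves (a).

*Shared seeds.* Using the same seeds and target draws at both points, let
$$\Delta(z)=\frac{H(x+rz)-H(x-rz)}{2r}.$$
Then $\mathbb E[\Delta(Z)Z]=\nabla U_t$. For fixed seeds, $\Delta$ is odd and $K$-Lipschitz, so $\mathbb P(|\Delta(Z)|>y)\le2e^{-y^2/(2K^2)}$.

Put $b=2K\sqrt{D_t}$ and $f(z)=\mathbb E\,\mathrm{clip}_b(\Delta(z))/b$. Bessel's inequality and integration of the tail give
$$|\nabla U_t-bg_f|\le\|\Delta-\mathrm{clip}_b\Delta\|_2\le2Ke^{-D_t}.$$
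Replacing $\nabla U_t$ by $bg_f$ therefore changes the transition by at most $\Gamma_t'e^{-D_t}\le\delta/(2T)$. Apply Theorem 1 with $\gamma=2\Gamma_t'\sqrt{D_t}$ and accuracy $\delta/(2T)$, at four calls per query. This proves (b). ∎

### A.5 Sampling the smoothed tilt

A small move changes the smoothed loss only slightly, and that change is costly to measure directly with noisy queries. The next proposition recovers it by interpolation from larger moves.

**Proposition 2.** Let $|f|\le1$, $\rho\in(0,1/4]$ and $b>0$. Let $d\ge2$ be an integer with $b\rho d\le1$. With $O(1)$ expected queries, one can sample within total variation $C2^{-d}$ of the density proportional to $e^{-b\mathsf T_\rho f}\varphi_1$.

*Proof.*

*Step 1: interpolation.* M. Riesz's formula (Zygmund, 1959) states that every trigonometric polynomial $Q$ of degree at most $d$ satisfies
$$Q'(\theta)=\sum_{l=1}^{2d}w_lQ(\theta+\theta_l),\qquad\theta_l=\frac{(2l-1)\pi}{2d},\qquad w_l=\frac{(-1)^{l+1}}{4d\sin^2(\theta_l/2)},$$
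where $\sum_l|w_l|=d$.

Let $\theta_*=\arcsin(2\rho)$. Draw $\theta$ uniformly from $[0,\theta_*]$ and $l$ with probability $|w_l|/d$. Set $a=\frac12\sin(\theta+\theta_l)$ and $\chi=\operatorname{sign}w_l$, and put $\lambda=bd\theta_*\le\pi$. Integrating the formula for $Q(\theta)=P(\frac12\sin\theta)$ shows that
$$b\big(P(\rho)-P(0)\big)=\lambda\,\mathbb E[\chi P(a)]$$
for every polynomial $P$ of degree at most $d$.

Define $F=b(\mathsf T_\rho f-\mathsf T_0f)$ and $\tilde F=\lambda\,\mathbb E[\chi\mathsf T_af]$. Both have Gaussian mean zero, and their Hermite components agree through degree $d$. Since $|a|\le1/2$ and $\rho\le1/4$, we get $\|F-\tilde F\|_2\le5\cdot2^{-d}$. Also $|\tilde F|\le\lambda$.

*Step 2: exact rejection for $\tilde F$.* We use Poisson thinning, as in Beskos et al. (2006). Propose $\xi\sim\mathcal N(0,I)$ and run a $\mathrm{Poisson}(2\lambda)$ number of trials. In each trial, draw fresh $(a,\chi,Z)$, query at $a\xi+\sqrt{1-a^2}Z$, and multiply the answer by $\chi$. Accept if every result is $-1$.

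Each result is $+1$ with probability $(1+\tilde F(\xi)/\lambda)/2$, so the acceptance probability is $e^{-\lambda-\tilde F(\xi)}$. Repeating until acceptance samples the density proportional to $e^{-\tilde F}\varphi_1$. By Jensen's inequality and Wald's identity, this uses at most $2\lambda e^\lambda$ expected queries.

*Step 3: comparison.* The function $F$ has Lipschitz constant at most $b\rho/\sqrt{1-\rho^2}\le1$. Gaussian concentration gives $\|e^{-F}\|_2\le e$. Both normalizing constants are at least $1$, so the total variation distance is at most
$$\mathbb E|e^{-F}-e^{-\tilde F}|\le\|F-\tilde F\|_2\,(e+e^\lambda)\le C2^{-d}.\qquad∎$$

*Proof of the upper bound in Theorem 4.* The proximal sampler with step $h$ draws $y\sim\mathcal N(z,hI)$, and then draws the next point $z'$ from the density proportional to $\pi(z')e^{-|z'-y|^2/(2h)}$. Under the assumed log-Sobolev inequality, each iteration divides the relative entropy to $\pi$ by at least $(1+\alpha h)^2$ (Chen et al., 2022).

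Start from $\mathcal N(0,I)$, whose relative entropy to $\pi$ is at most $2\beta$. For $h\le1$, Pinsker's inequality shows that
$$n=\big\lceil(\alpha h)^{-1}\log(8\beta/\delta^2)\big\rceil$$
iterations bring the chain within $\delta/2$ of $\pi$.

It remains to implement the second draw. Put
$$h'=\frac h{1+h},\qquad R^2=r^2+(1-r^2)h',\qquad\rho=\frac{\sqrt{(1-r^2)h'}}R\le\frac{\sqrt h}r,$$
and define
$$f(u)=\tfrac12\,\ell\Big(\frac{\sqrt{1-r^2}\,y}{1+h}+Ru\Big).$$
Then $z'=y/(1+h)+\sqrt{h'}\,\xi$, where $\xi$ has density proportional to $e^{-2\beta\mathsf T_\rho f}\varphi_1$. A query to $f$ costs two calls.

With $h=r^2/(4\beta^2d^2)$ and $b=2\beta$, Proposition 2 applies for every $y$. Take $d=\lceil C'\log(2\beta/(\alpha r\delta))\rceil$ with $C'$ a large absolute constant. The accumulated error $Cn2^{-d}$ is then at most $\delta/2$. The expected number of calls is $O(n)$, which is the stated bound. ∎

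### A.6 Lower bounds for the matching loss

We prove Theorem 3(c) and the last claim of Theorem 4 with one pair of instances. Take $p=1$, outcomes in $\{0,1\}$, the kernel $k(y,y')=\mathbf 1\{y=y'\}$, and the target concentrated at $0$. For $\theta\le1/4$, let $P_x^\pm(Y=1)=\frac12\pm\theta\operatorname{sign}x$. For $x\ne0$,
$$\mathcal L^\pm(x)=\tfrac12+2\theta^2\pm2\theta\operatorname{sign}x.$$
One call contributes at most $C\theta^2$ to the relative entropy between runs on the two instances. Suppose the two required output laws differ by a constant in total variation. Then, for small enough $\delta$, Pinsker's inequality forces $c/\theta^2$ expected calls.

For Theorem 3(c), take the identity denoiser, the state $x_t=0$ and $\theta=1/(4\Gamma_t)$. The two transitions have variance $\sigma_t^2$, and their means differ by $\sigma_t\sqrt{2/\pi}$.

For Theorem 4, take $\Phi$ to be the identity and $\theta=1/(4\beta)$. Up to an additive constant,
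$$\beta\ell_r^\pm(z)=\pm\tfrac12\,\mathbb E\operatorname{sign}\big(\sqrt{1-r^2}\,z+rZ\big).$$
This has oscillation at most $1$, so the Holley–Stroock perturbation principle gives $\alpha\ge1/e$. The two laws have the same normalizing constant by symmetry. For $r\le1/2$, their density ratio exceeds $e^{0.9}$ on $\{z\ge1\}$, a set to which both give mass at least $c$. They therefore differ by a constant in total variation. ∎
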